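# Two Prices for Flexible Budgets: Polylogarithmic Loss in the Window Length for Restless Bandits with Noisy Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

In a restless multi-armed bandit with a flexible budget (F-RMAB), $N$ arms share a budget that is pooled over a window of rounds. Existing methods attach a price to spending. We give instances with window length $F$ on which every policy that is greedy for the resulting Q-values loses $\Omega(\sqrt{NF})$ reward, and the Lagrangian bound is equally loose. We then add a second price, on the variance of spending, and compute both prices from a parabolic equation in one space variable. The result is a randomized polynomial-time policy that loses $O(\sqrt N\log^5(2NH))$ per window against the true optimum, where $H$ is the horizon. The guarantee assumes bounded integer costs, a free action, and *noisy* arms, meaning that any two transition distributions of an arm agree up to a constant factor. The arms may all be different and the budgets are arbitrary. No indexability, non-degeneracy, uniqueness or stability condition is needed.

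## 1 Introduction

Restless multi-armed bandits (RMABs) describe a planner who divides a scarce resource among $N$ independently evolving processes, such as machines, channels or patients (Whittle 1988). Solving them exactly is PSPACE-hard in general (Papadimitriou and Tsitsiklis 1999), so most algorithms work with a Lagrangian relaxation.

Rodriguez-Diaz et al. (2023) observed that a real budget often covers several rounds, and introduced F-RMABs to model this. Their algorithm, PDGS, solves a Lagrangian relaxation and acts on its Q-values. It comes with no bound on its distance from the optimal policy. How closely can an efficient planner approach that policy?

The difficulty is that demand over a window of $F$ rounds can fluctuate by about $\sqrt{NF}$, which the relaxation does not see. An optimal planner holds reserves against these fluctuations. It may also give up reward to make future demand more predictable. We show that, for noisy arms, two prices capture both effects. Up to logarithms, the loss over a whole window is then the $O(\sqrt N)$ that standard guarantees allow for a single round.

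Our contributions are: (i) a policy with loss $\tilde O(\sqrt N)$ per window, for heterogeneous noisy arms with bounded integer costs and a free action; (ii) a reduction of the interior of a window to a one-dimensional control problem, which supplies both the policy and the upper bound that certifies it; and (iii) instances showing that Q-values based on spending prices alone cannot achieve this guarantee.

## 2 Related Work

Policies based on the relaxation lose $O(1/\sqrt N)$ per arm over a fixed horizon (Brown and Smith 2020). The same rate holds for average reward with fully heterogeneous arms (Zhang, Hong, and Wang 2025). Faster rates are known under non-degeneracy, together with a stability condition in the average-reward case (Zhang and Frazier 2021; Gast, Gaujal, and Yan 2024; Hong et al. 2024, 2026). These results concern per-round budgets and use the relaxation as their benchmark. Theorem 2 shows that this benchmark cannot certify our bound.

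The closest work is by Yan, Wang, and Ying (2024), who also compare with the true optimum. They obtain a per-arm gap of $\tilde O(1/N)$ through a Gaussian approximation, for identical arms, a fixed horizon and a unique LP solution. Their covariance is fixed by that solution. Our dependence on $N$ is weaker. In exchange, our bound is uniform over heterogeneous noisy instances, allows ties and controlled variance, and is polylogarithmic in the window length.

Constant or polylogarithmic loss under a pooled budget is known when requests arrive exogenously (Arlotto and Gurvich 2019; Vera, Banerjee, and Gurvich 2021; Jiang, Ma, and Zhang 2022). In an F-RMAB, actions change future demand, and the joint state space is exponential in $N$.

Several of our tools are borrowed. Ata and Gurvich (2012) use diffusions with controlled variance to improve optimality gaps in queues. Our correction term is a perturbed test function (Evans 1989). We also use the shadow-system coupling of Hong et al. (2023), the entropy bound on martingale variation (Neyman 2013), gradient estimates by coupling (Cranston 1991), value-function cuts (Pereira and Pinto 1991), and the counting of optimistic updates (Strehl, Li, and Littman 2006).

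## 3 Flexible Budget RMABs

We define the model in §3.1, fix notation in §3.2, and state the results in §3.3.

### 3.1 Definition

Arm $n$ is a known finite MDP with kernel $P_n$, rewards $r_n(s,a)\in[0,1]$, and integer costs $c_n(a)\in\{0,\dots,\bar c\}$. Every arm has an action of cost zero. States are observed, and arms move independently given the actions.

The $H$ rounds are divided into $W$ consecutive windows. Each window has a nonnegative integer budget that must be respected on every sample path. Let $\mathrm{OPT}$ be the largest expected total reward of an adaptive policy. The model of Rodriguez-Diaz et al. (2023) has one window of length $F$ followed by windows of length one. Their experiments repeat windows of length $F$.

An arm is **$\delta$-noisy** if
$$P_n(s'\mid s,a)\ge\delta\,P_n(s'\mid\tilde s,\tilde a)\qquad\text{for all }s,a,\tilde s,\tilde a,s'.$$
This holds, for example, if all transition probabilities are at least $\delta$. It excludes models that mix deterministic and random transitions, including the dropout and guaranteed-recovery domains of that paper.

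### 3.2 Background: Plans, Biases and Prices

For a family $\varphi=(\varphi_n)$ of single-arm functions, write $\varphi(s,a)=\sum_n\varphi_n(s_n,a_n)$. For a family $y$ of distributions, write $\langle y,\varphi\rangle=\sum_n\mathbb E_{y_n}\varphi_n$. Inside such brackets, $|\varphi|$ means $(|\varphi_n|)$.

Fix a row $\nu_n$ of each kernel, and put $\|f\|=\langle\nu,|f|\rangle$. After the first round, arm $n$ stays in the support of $\nu_n$. Call $\mu=(\mu_n)$ *regular* if each $\mu_n$ is a mixture of rows. Then $\delta\nu\le\mu\le\nu/\delta$, so $|\langle\mu,f\rangle|\le\|f\|/\delta$.

A *plan* $y$ gives a stationary state-action distribution, and hence a stationary policy, for each arm. Its *rate* is $\rho(y)=\langle y,c\rangle$. Let $\mathcal B_y\varphi$ be the bias (relative value function) of $\varphi$ under $y$, normalized to have $\nu_n$-mean zero on each arm. Put $f_y=\mathcal B_yc$ and $e_y=\mathcal B_yr$. The *marginal work* of an action is
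$$w_{y,n}=c_n+P_nf_{y,n}-f_{y,n}-\langle y_n,c_n\rangle .$$
In every state it has mean zero under the policy of $y$.

At price $\lambda$, let $g(\lambda)=\max_y\langle y,r-\lambda c\rangle$, and let $h_\lambda$ be the normalized optimal bias. The Bellman gap
$$\Gamma_\lambda=g(\lambda)+h_\lambda-Ph_\lambda-r+\lambda c$$
is nonnegative arm by arm. If $y$ is $\lambda$-optimal, then $\langle y,\Gamma_\lambda\rangle=0$ and $h_\lambda=e_y-\lambda f_y$.

### 3.3 Benefit of a Second Price

**Theorem 1.** *Consider an F-RMAB as in §3.1 with $\delta$-noisy arms and rational data. There is a randomized policy that never exceeds a budget and has expected reward at least*
$$\mathrm{OPT}-C\,W\sqrt N\,\log^5(2NH),$$
*where $C$ is bounded by a fixed polynomial in $\bar c/\delta$. It runs in time polynomial in the input size, $H$ and $\bar c/\delta$.*

With windows of length $F$, the loss per arm and round is $\tilde O(1/(F\sqrt N))$. With $F=H$ and fixed arms, the total loss is polylogarithmic in the horizon.

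Call a policy *price-greedy* if, in every round, it maximizes the sum of the arms' Lagrangian Q-values subject to a cap on that round's cost. The cap, and the nonnegative price sequence behind the Q-values, may depend on the history in any way. This class contains PDGS and the Hawkins (2003) baseline used with it.

**Theorem 2.** *There is $c_0>0$ such that, whenever $F\ge2$ and $NF$ is large enough, there is an instance with one window of length $F$, $N$ identical $\frac12$-noisy arms and $\bar c=2$ on which:*

1. *the Lagrangian bound exceeds $\mathrm{OPT}$ by at least $c_0\sqrt{NF}$;*
2. *every price-greedy policy earns at most $\mathrm{OPT}-c_0\sqrt{NF}$.*

We prove Theorem 1 in §4 and Theorem 2 in Appendix A.1.

## 4 Solving Under Flexible Budgets

We may assume that $\bar c\ge1$ and that every budget is at most $NH\bar c$. Set
$$Q=4NH\bar c/\delta,\quad L=\log Q,\quad \Lambda=1/\delta,\quad \varepsilon=Q^{-k_0},\quad \eta=\sqrt N L^5 .$$
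The letter $C$ denotes an effective constant, polynomial in $\bar c/\delta$ and $k_0$. We write *poly* for $CQ^{O(1)}$, with an exponent independent of $k_0$. A quantity is *negligible* if it is at most $\varepsilon\cdot$poly. The absolute constant $k_0$ is chosen so that negligible errors total less than 1. The notation $x=x'\pm e$ means $|x-x'|\le e$.

### 4.1 Penalties and Stretches

In the *penalized problem* every action is allowed, but each unit overspent in a window costs $\Lambda$. Its value is at least $\mathrm{OPT}$.

**Lemma 1.** *A policy for the penalized problem can be converted efficiently into a feasible policy of at least the same value.*

*Proof.* Run the policy on a shadow system. Real arms copy the shadow actions one at a time, replacing any unaffordable action by a free one. Sample each shadow transition from a maximal coupling with the real transition. Any two rows overlap by at least $\delta$, so each replacement causes at most $1/\delta$ expected rounds of disagreement on its arm.

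Suppose a window has $k\ge1$ replacements and ends with real budget $j$. Each replaced action cost at least $j+1$. The shadow therefore overspent by at least $k(j+1)-j\ge k$, and its penalty covers the loss. □

From now on we work in the penalized problem. Before a round's states are revealed, we describe the system by $(\mu,b)$. Here $\mu$ is the conditional law of those states and $b$ is the remaining budget. After the first round, $\mu$ is regular.

Let $\Phi$ be concave and piecewise linear, with slope $\Lambda$ far to the left and slope $0$ far to the right. Put $U(\lambda)=\max_x[\Phi(x)-\lambda x]$, and let $t_*=\lceil CL\rceil$ for a large $C$. In the **stretch problem**, a clock runs down from $T$ to $t_*$, one unit per round. The planner collects the arms' rewards and then the terminal payment
$$J(\mu,b)=\min_{0\le\lambda\le\Lambda}\big[\lambda b+\langle\mu,h_\lambda\rangle+t_*g(\lambda)+U(\lambda)\big].\tag{1}$$
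Section 4.3 shows that the interior of a long window has this form.

### 4.2 Solving a Stretch with Two Prices

**Base points.** A *base point* $(\lambda,\rho,\beta)$ consists of a price $\lambda\in[0,\Lambda]$, the rate $\rho$ of a $\lambda$-optimal plan, and a maximizer $\beta$ of $\Phi(x)-\lambda x$. Its *position* at clock $t$ is $\beta+t\rho$.

As $\lambda$ decreases, both $\rho$ and $\beta$ are nondecreasing, and at a fixed price each ranges over an interval. So a base point at position $x$ can be *moved* monotonically to any position $x'$, with
$$|\rho'-\rho|\le|x'-x|/t .\tag{2}$$

By continuity, there is a base point $(\lambda^*,\rho^*,\beta^*)$ with a $\lambda^*$-optimal plan $y^*$ of rate $\rho^*$ such that the initial $(\mu,b)$ satisfies
$$b-\langle\mu,f_{y^*}\rangle=\beta^*+T\rho^*\pm1 .$$
Write $f^*,e^*,w^*$ for $f_{y^*},e_{y^*},w_{y^*}$. At any time, the *corrected budget* is $z=b-\langle\mu,f^*\rangle$.

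**The budget equation.** Define
$$v(\mu)=\sum_n\mathrm{Var}_{\mu_n}(f_n^*),\qquad v_0=\langle y^*,|w^*|\rangle+1/H,\qquad \sigma^2=v(\nu)+v_0 .$$
Let $v_n(s,a)$ be the variance of $f_n^*$ under $P_n(\cdot\mid s,a)$. We have $1/H\le\sigma^2\le CN$. Noisiness puts $v(\mu)+v_0$ and $\langle y,v\rangle+v_0$ in $[\delta\sigma^2,\sigma^2/\delta]$ for all regular $\mu$ and all plans $y$. Charging a price $\kappa$ for variance gives
$$g(\lambda,\kappa)=\max_y\Big\{\langle y,r-\lambda c\rangle-\tfrac\kappa2\big(\langle y,v\rangle+v_0\big)\Big\},$$
which separates into $N$ single-arm MDPs. Let $V$ solve
$$V_t=g(V_x,-V_{xx}),\qquad V(0,\cdot)=\Phi .\tag{3}$$

**Phases.** For a price interval $I=[\lambda_-,\lambda_+]$ of length $\Delta>0$, define
$$f_I=\frac{h_{\lambda_-}-h_{\lambda_+}}\Delta,\qquad \rho_I=\frac{g(\lambda_-)-g(\lambda_+)}\Delta,\qquad \gamma=g(\lambda_-)+\lambda_-\rho_I .$$
Choose large constants $C_1,C_2$, and then a larger constant $C_3$. Set
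$$R_t=C_2\sigma L\sqrt t,\qquad t_0=\lceil C_3L^4(1+\sigma^{-2})\rceil .$$
The algorithm tracks a base point $(\lambda_1,\rho_1,\beta_1)$, initially $(\lambda^*,\rho^*,\beta^*)$. Below, $y_1$ is a $\lambda_1$-optimal plan of rate $\rho_1$, chosen as in Lemma 2 of the appendix.

**Algorithm 1: TWOPRICE**

1. While the clock $t'$ is at least $t_0$, run a phase of $\ell=\lfloor t'/C_1\rfloor$ rounds.
   - Put $t=t'-\ell$, $R=R_t$, $x_c=\beta_1+t\rho_1$, and $X=[x_c-R,x_c+R]$.
   - Move copies of the tracked point to $x_c+2R$ and $x_c-2R$ at clock $t$. Their prices satisfy $\lambda_-\le\lambda_1\le\lambda_+$.
   - *Flat phase* ($\lambda_+-\lambda_-\le2\varepsilon$). Follow $y_1$.
   - *Curved phase* (otherwise). Let $\Psi(x_c)=V(t,x_c)$, and let $\Psi'(x)$ be $V_x(t,\mathrm{proj}_Xx)$ clipped to $[\lambda_-+\varepsilon,\lambda_+-\varepsilon]$. Let $\tilde V$ solve (3) with initial data $\Psi$, and put $G(\tau,x)=\tilde V(\tau,x+\tau\rho_I)-\tau\gamma$. With $j$ rounds of the phase left, set
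   $$Z=b-\langle\mu,f_I\rangle-j\rho_I,\qquad(\lambda,\kappa)=(G_x,-G_{xx})(t_0+j-1,Z).$$
   Each arm takes an optimal action of its own average-reward MDP with reward $r_n-\lambda c_n-\frac\kappa2v_n$.
   - At the end of the phase, move the tracked point to $\mathrm{proj}_Xz$.
2. Follow $y_1$ until the clock reaches $t_*$.

A *cut* is a function $\psi(\mu,b)=\lambda b+\langle\mu,h_\lambda\rangle+\alpha$ with $\lambda\in[0,\Lambda]$.

**Proposition 1.** *Let the arms be $\delta$-noisy, let $t_*\le T\le H$, let $\mu$ be regular, and let $|b|,|\Phi(0)|\le$ poly. From $V$ one obtains a cut $\psi$ such that, in the stretch problem:*

1. *from every $(\tilde\mu,\tilde b)$ with $\tilde\mu$ regular and $|\tilde b|\le$ poly, every policy earns at most $\psi(\tilde\mu,\tilde b)$;*
2. *from $(\mu,b)$, Algorithm 1 earns at least $\psi(\mu,b)-C\eta$.*

This is the main technical result. Its proof occupies Appendices A.2–A.5.

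### 4.3 Joining the Windows

*Proof of Theorem 1.* Call a window *long* if it has more than $2t_*+1$ rounds. Its stretch consists of all its rounds except the first and the last $2t_*$. The maximal runs of rounds outside stretches are *segments*.

For each stretch, keep a table with one cut for each price in a grid of mesh $1/$poly. Let $\hat\psi$ be the minimum of these cuts. Every cut will be *valid*: it bounds from above the optimal penalized value from the start of the stretch, for regular $\mu$ and $|b|\le NH\bar c$. Initially all intercepts are a large poly.

**Segments.** For a segment started at $(s,b)$, form the LP whose variables are each arm's state-action marginals in each round. Its objective is the expected reward, minus the penalties evaluated at expected spending, plus the next stretch's $\hat\psi$ (if any) evaluated at the expected $(\mu,b)$. By Jensen's inequality, its value $\mathrm{LP}(s,b)$ is at least the optimal penalized value.

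Let the arms follow the LP solution independently. A window has at most $2t_*+1$ rounds in the segment, so its spending there has standard deviation at most $C\sqrt NL$. Each cut is a constant plus a sum of independent terms bounded by $C$. By Hoeffding's inequality and a union bound, $\hat\psi$ loses at most $C\sqrt{NL}$ in expectation. So the LP value is attained up to $C\sqrt NL$ for each window that the segment meets.

**Stretches.** Consider the segment after a stretch. Let $\Phi(x)$ be its LP value when it is started only $t_*$ rounds before the current window ends, with state law $\nu$ and budget $x$.

Dualize the LP. The multipliers are the current window's price $\lambda\in[0,\Lambda]$, the prices of later windows, and a probability vector over cuts. For fixed multipliers, each arm solves a dynamic program whose values have span at most $C$. The Bellman operator at price $\lambda$ contracts spans by $1-\delta$. Up to negligible error, the summed value $t_*$ rounds before the window ends is therefore $h_\lambda$ plus its own $\nu$-mean. Going back another $t_*$ rounds adds $t_*g(\lambda)$.

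Add the dual's constant terms to that $\nu$-mean, and minimize over all multipliers other than $\lambda$. The result is a convex function $\tilde U$ with $\Phi(x)=\min_\lambda[\lambda x+\tilde U(\lambda)]$, so $\tilde U=U$. Hence $\mathrm{LP}(s,b)$ equals (1) with $h_\lambda(s)$ in place of $\langle\mu,h_\lambda\rangle$, up to negligible error. Jensen's inequality, and Hoeffding's inequality on a grid of prices, give
$$J(\mu,b)-C\sqrt{NL}\le\mathbb E_{s\sim\mu}\mathrm{LP}(s,b)\le J(\mu,b)+1 .$$
Run Algorithm 1 on the stretch with this $\Phi$. Round the price of its cut to the grid and raise the intercept by $O(1)$. By Proposition 1, the new cut $\psi$ is valid. Moreover, the expected stretch reward plus the next LP value is at least $\psi(\mu,b)-C\eta$.

**Episodes.** An *episode* runs through the horizon in this way with the tables held fixed. Adding the bounds above shows that its expected value is at least
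$$\mathrm{OPT}-CW\eta-\mathbb E\sum_{\text{stretches}}\big[\hat\psi(\mu,b)-\psi(\mu,b)\big].\tag{4}$$
Call the episode *improving* if some bracket exceeds 1. In that case, store the corresponding cut once the episode ends. This lowers one table entry by more than 1.

There are poly entries, and validity keeps them above $-$poly. So at most poly episodes are improving. Choose $j$ uniformly from $\{1,\dots,E\}$, simulate $j-1$ episodes, and play the $j$-th for real. It is improving with probability at most poly$/E$, and every bracket is at most poly. For a large enough polynomial $E$, the expectation in (4) is at most $W+1$. Lemma 1 now gives a feasible policy with the stated reward. The running time is treated next. □

### 4.4 Complexity Analysis

Segment plans, base points and values of $g$ are computed by LPs of polynomial size. To find $y^*$, bisect on the price until at most one breakpoint remains, and then bisect between the two optimal pairs $(y,\beta)$. Breakpoints have polynomial bit length, and $f_y$ is Lipschitz in $y$ by (5) below.

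Equation (3) need only be solved to inverse-polynomial accuracy. Lemma 4, applied with $I=[-1,\Lambda+1]$ and $D=N\bar c$, bounds $V_{xx}$, $V_{xxx}$ and $V_{xt}$ by poly$\cdot(1+1/t)$. The same holds for $\tilde V$. The explicit monotone upwind scheme is therefore consistent at a polynomial rate, and its local errors add. Difference quotients give both prices to accuracy $\varepsilon^2$ in polynomial time.

With these approximate prices, the Bellman slack in Lemma 5 is negligible rather than zero, and (10) gives the same drift bound. The analysis is otherwise unchanged.

## 5 Conclusion

For noisy arms with bounded integer costs and a free action, an F-RMAB can be solved in polynomial time to within $\tilde O(\sqrt N)$ per window. Inside a long window, the arms are coordinated through a price on spending and a price on variance. Price-greedy policies can instead lose order $\sqrt{NF}$.

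The result is theoretical: its constants are large and we have not tested the algorithm. We do not know whether the factor $\sqrt N$ can be reduced. Arms with absorbing states also remain open, since (3) need not be uniformly parabolic for them.

## A Theory

### A.1 Proof of Theorem 2

An arm's state $s\in\{0,1,2\}$ is its number of tasks, initially 1. An action serves $j\in\{0,1,2\}$ tasks at cost $j$ and selects a mode. The next state has law $(\frac16,\frac23,\frac16)$ in the *steady* mode and $(\frac13,\frac13,\frac13)$ in the *volatile* mode. The reward is $\min(j,s)/3$, plus $1/(3NF)$ in the volatile mode. The budget is $NF$.

Let $Y$ be the total number of tasks, and put $m=N(F-1)$. Under any policy, $Y-NF$ is a sum of $m$ martingale differences in $\{-1,0,1\}$, with conditional variances $\frac13$ or $\frac23$. Comparing second and fourth moments gives $\mathbb E|Y-NF|=\Omega(\sqrt m)$. Every policy earns at most
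$$\tfrac13\mathbb E\min(Y,NF)+\tfrac13=\tfrac13NF-\tfrac16\mathbb E|Y-NF|+\tfrac13 .$$
Serving every task meets the budget in expectation, so the Lagrangian bound is at least $NF/3$. This proves the first claim.

For any nonnegative prices, an arm's Lagrangian value in round $t$ is $s(\frac13-\lambda_t)_+$ plus a constant. Both modes have mean next state 1. So the volatile mode has the strictly larger Q-value at the same cost, and a price-greedy policy always selects it. By the central limit theorem, such a policy earns at most $\frac13NF-\frac{1+o(1)}6\sqrt{4m/(3\pi)}$.

Always selecting the steady mode, and serving tasks until the budget runs out, earns $\frac13NF-\frac{1+o(1)}6\sqrt{2m/(3\pi)}$. The difference is $\Omega(\sqrt{NF})$. □

### A.2 Plans with Nearby Rates

Let $\varphi_y(s)$ be the mean of $\varphi(s,\cdot)$ under the policy of $y$. On each arm, $\mathcal B_y\varphi=\sum_{j\ge0}(P_y^j\varphi_y-\langle\nu,P_y^j\varphi_y\rangle)$. We have $\sup|P_y\varphi_y|\le\langle\nu,|\varphi_y|\rangle/\delta$, and each further step contracts the span by $1-\delta$. The state marginal of $y$ is at least $\delta\nu$. Hence $\sup|(\mathcal B_y\varphi)_n|\le C\sup|\varphi_n|$, and
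$$\|\mathcal B_y\varphi\|\le C\sum_{n,s}\Big|\sum_ay_n(s,a)\varphi_n(s,a)\Big|\le C\langle y,|\varphi|\rangle .\tag{5}$$
Along a line segment of reward functions, the optimal bias is continuous, and piecewise equal to the bias of a fixed optimal plan. In particular, each component of $h_\lambda$ is $C$-Lipschitz in $\lambda$, and each component of $f_I$ is bounded by $C$.

Suppose $w_n=c_n+P_nf_n-f_n-\mathrm{const}_n$, where $f_n$ has $\nu_n$-mean zero. Then $f_y-f=\mathcal B_yw$, and $w_{y,n}-w_n=(P_n-1)(f_{y,n}-f_n)-\langle y_n,w_n\rangle$. So for all plans $y,y'$,
$$\|f_y-f\|+\langle y',|w_y-w|\rangle\le C\langle y,|w|\rangle .\tag{6}$$

Now take $I=[\lambda_-,\lambda_+]\subseteq[-1,\Lambda+1]$. Put $p=\Gamma_{\lambda_+}/\Delta$ and $q=\Gamma_{\lambda_-}/\Delta$, both nonnegative. For $\lambda\in I$ define
$$\chi_\lambda=(\lambda-\lambda_-)p+(\lambda_+-\lambda)q,\qquad d(\lambda)=\min(\lambda-\lambda_-,\lambda_+-\lambda).$$
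Let $e_I=h_{\lambda_-}+\lambda_-f_I=h_{\lambda_+}+\lambda_+f_I$. The definition of $\Gamma$ gives
$$w_I:=c+Pf_I-f_I-\rho_I=p-q,\qquad r-\gamma+Pe_I-e_I=\lambda w_I-\chi_\lambda .\tag{7}$$
Note that $\chi_\lambda\ge d(\lambda)\sum_n|w_{I,n}|$.

Let $y_\pm$ be optimal at $\lambda_\pm$. Then $q$ vanishes under $y_-$ and $p$ vanishes under $y_+$. Since $\langle y,w_I\rangle=\rho(y)-\rho_I$,
$$\langle y_-,p+q\rangle+\langle y_+,p+q\rangle=\rho(y_-)-\rho(y_+).\tag{8}$$
Also $e_{y_\pm}-e_I=\lambda_\pm(f_{y_\pm}-f_I)$. So (6) gives, for $y,y'\in\{y_-,y_+\}$,
$$\|f_y-f_I\|+\|e_y-e_I\|+\langle y',|w_y|\rangle\le C\big(\rho(y_-)-\rho(y_+)\big).\tag{9}$$

**Lemma 2.** *Let $(\lambda_1,\rho_1,\beta_1)$ be a base point, and put $D_1=|\rho_1-\rho^*|$. There is a $\lambda_1$-optimal plan $y_1$ of rate $\rho_1$ with*
$$\|f_{y_1}-f^*\|+\|e_{y_1}-e^*\|\le CD_1,\qquad\langle y_1,|w_{y_1}|\rangle\le C(v_0+D_1).$$
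*In particular, $\|h_{\lambda_1}-e^*+\lambda_1f^*\|\le CD_1$. If $\lambda_1\ne\lambda^*$, then also $v_0\le CD_1+1/H$.*

*Proof.* If $\lambda_1\ne\lambda^*$, take any such plan and apply (9) to the interval between the two prices.

If $\lambda_1=\lambda^*$, use the fact that $g$ is piecewise linear. The extreme $\lambda^*$-optimal rate on the side of $\rho_1$ is attained by a plan $y'$ that is also optimal at a nearby price. By (9), $\langle y',|w^*|\rangle\le C|\rho(y')-\rho^*|$. Choose $y_1=(1-\alpha)y^*+\alpha y'$ with rate $\rho_1$, so that $\alpha\langle y',|w^*|\rangle\le CD_1$.

We have $f_{y_1}-f^*=\mathcal B_{y_1}w^*$, and $\sum_ay^*_n(s,a)w^*_n(s,a)=0$ in every state. The first inequality of (5) therefore gives $\|f_{y_1}-f^*\|\le CD_1$. The remaining bounds follow from $e_{y_1}-e^*=\lambda^*(f_{y_1}-f^*)$ and (6). □

### A.3 Estimates for the Budget Equation

Equation (3) is the Bellman equation of a diffusion in which plan $y$ gives reward rate $\langle y,r\rangle$, drift $-\rho(y)$, and variance rate $\langle y,v\rangle+v_0$.

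We use one classical fact (Krylov 1987, Chapter 6, with Schauder estimates). Suppose the right side of (3) is smooth, convex and uniformly parabolic with bounded derivatives, and the initial data are smooth with bounded derivatives. Then there is a smooth solution whose derivatives are bounded on bounded time intervals. Our calculations are made after mollifying $g$ and the initial data. The bounds are uniform as the mollification vanishes, and pass to the limit.

The maximum principle, applied to $V_x$ and to $V_{xx}$, shows that solutions keep their slopes in the initial range and stay concave in $x$. Define the fluid value
$$\bar V(t,x)=\min_{0\le\lambda\le\Lambda}[\lambda x+tg(\lambda)+U(\lambda)].$$
At the position of a base point with plan $y$, it equals $t\langle y,r\rangle+\Phi(\beta)$. Comparison with affine solutions gives $V\le\bar V$, and using $y$ as a constant control gives $V\ge\bar V-C\sigma\sqrt t$.

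**Lemma 3.** *Suppose a base point $(\lambda_0,\rho_0,\beta_0)$ has position $x_0$ at clock $t>0$. Then $V_x(t,x)\le\lambda_0+\varepsilon$ for $x\ge x_0+R_t$, and $V_x(t,x)\ge\lambda_0-\varepsilon$ for $x\le x_0-R_t$.*

*Proof.* We prove the first claim; the second is symmetric. Put $Y(t,x)=V(t,x)-\lambda_0x-tg(\lambda_0)$. By comparison with affine solutions, $Y^{\max}(t)=\sup_xY(t,x)$ is nonincreasing. Let $x=x_0+R_t/2$. We may assume $Y_x(t,x)>0$.

Start the diffusion $x_s$ at $x$ under a constant $\lambda_0$-optimal plan of rate $\rho_0$. Then $Y(t-s,x_s)$ is a supermartingale. Stop it when $Y_x$ reaches zero. At that moment, concavity gives $Y=Y^{\max}(t-s)\ge Y^{\max}(t)$.

If this never happens, then $Y(0,\cdot)$ is nondecreasing up to $x_t$, so $Y(0,x_t)\ge Y^{\max}(0)-\Lambda(\beta_0-x_t)_+$. The unstopped $x_t-\beta_0$ is Gaussian with mean $R_t/2$ and variance at most $\sigma^2t/\delta$. For large $C_2$ we obtain $Y(t,x)\ge Y^{\max}(t)-\varepsilon R_t/2$. Concavity then gives $Y_x(t,x+R_t/2)\le\varepsilon$. □

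Next, fix $I$ and suppose that $\rho(y_-)-\rho(y_+)\le D$. By (7), $g(\lambda,\kappa)=\gamma-\lambda\rho_I-u(\lambda,\kappa)$, where
$$u(\lambda,\kappa)=\min_y\Big\{\langle y,\chi_\lambda\rangle+\tfrac\kappa2\big(\langle y,v\rangle+v_0\big)\Big\}.$$
Testing with $y_\pm$ and using (8) shows that, for $\lambda\in I$, $\kappa\ge0$ and any minimizer $y$,
$$d(\lambda)\langle y,p+q\rangle+\tfrac\delta2\sigma^2\kappa\ \le\ u(\lambda,\kappa)\ \le\ D\,d(\lambda)+\tfrac1{2\delta}\sigma^2\kappa .\tag{10}$$
The function $G$ of Algorithm 1 solves $G_\tau=-u(G_x,-G_{xx})$.

**Lemma 4.** *Let $G$ solve this equation, with concave initial data whose slopes lie in $[\lambda_-+\varepsilon,\lambda_+-\varepsilon]$. At $(\tau,x)$ with $\tau>0$, write $\lambda=G_x$, $\kappa=-G_{xx}$, $d=d(\lambda)$, and $K=K_\tau=D+\sigma L/\sqrt\tau$. Then*
$$u\le CKd,\qquad\kappa\le\frac{CKd}{\sigma^2},\qquad|G_{x\tau}|\le\frac{CK^2d}{\sigma^2},\qquad|G_{xxx}|\le\frac{CK^2d}{\sigma^4}.$$
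*Every minimizer $y$ satisfies $\langle y,p+q\rangle\le CK$.*

*Proof.* Differentiating the equation shows that both $\lambda$ and $u=-G_\tau$ solve
$$\varphi_\tau=a\varphi_{xx}-\bar w\varphi_x,\qquad a=\tfrac12(\langle y,v\rangle+v_0),\quad\bar w=\langle y,p-q\rangle .\tag{11}$$
So both are martingales along the optimal diffusion started at $(\tau,x)$. Let $\theta=\lambda-\lambda_-$, which lies in $[\varepsilon,\Delta]$. Its quadratic variation grows at rate $2a\kappa^2$. Itô's formula for $\theta\log(\theta/\Delta)$ gives
$$\mathbb E\int_0^\tau\frac{a_s\kappa_s^2}{\theta_s}\,ds\le\theta\log\frac\Delta\theta\le CL\theta .$$
Since $\mathbb E\theta_s=\theta$, Cauchy–Schwarz gives $\mathbb E\int_0^\tau\kappa_s\,ds\le C\theta\sqrt{L\tau}/\sigma$. The same argument applies to $\lambda_+-\lambda$, so we may replace $\theta$ by $d$ in this bound.

The function $d(\cdot)$ is concave, so $\mathbb E\,d(\lambda_s)\le d$. Averaging the upper bound of (10) along the path yields
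$$u=\frac1\tau\,\mathbb E\int_0^\tau u_s\,ds\le Dd+C\sigma d\sqrt{L/\tau}\le CKd .$$
The lower bound of (10) now gives the claims on $\kappa$ and on $\langle y,p+q\rangle$.

For the higher derivatives, consider $\varphi=u/\theta$ on the time interval $[\tau/2,\tau]$. It is bounded by $CK$. It solves (11) with the drift $-\bar w$ replaced by $-\bar w+2a\theta_x/\theta$, which is also bounded by $CK$.

Run two independent diffusions for this equation, from $x$ and $x+\omega$. After a time change, their difference is dominated by a Brownian motion with drift $CK/\sigma^2$, run for time at least $\delta\sigma^2\tau$. They therefore fail to meet with probability at most
$$C\omega\big(1/(\sigma\sqrt\tau)+K/\sigma^2\big)\le C\omega K/\sigma^2 .$$
Hence $|\varphi_x|\le CK^2/\sigma^2$, and $|u_x|\le\theta|\varphi_x|+|\varphi|\kappa\le CK^2\theta/\sigma^2$. The symmetric argument again replaces $\theta$ by $d$. Finally, $G_{x\tau}=-u_x$ and $aG_{xxx}=G_{x\tau}+\bar wG_{xx}$. □

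### A.4 One Round of a Curved Phase

Fix a phase and put $D=4R/t$. Here $C$ may depend on $C_1$ and $C_2$, but not on $C_3$.

By (2), the rates of the two copies differ by at most $D$, and $\rho_1$ lies between them. A phase ending at clock $t''$ changes the tracked rate by at most $R_{t''}/t''$. The clocks decrease geometrically, so all three rates are within $CD$ of $\rho^*$. This holds under any policy, because the tracked point is always moved into $X$.

In a curved phase, at least one of $\lambda_\pm$ differs from $\lambda^*$. Also $D\ge1/H$. Lemma 2 and (9) therefore give
$$\|f_I-f^*\|+\|e_I-e^*\|+v_0\le CD .\tag{12}$$
For $t_0\le\tau\le t_0+\ell$ we have $\tau\le3t$, so $K=K_\tau\le C\sigma L/\sqrt\tau$. Consequently
$$\vartheta:=K(\sigma+1)L/\sigma^2\le C/\sqrt{C_3}.$$
We take $C_3$ so large that every expression $C\vartheta$ below is at most 1. In particular, $D\le K\le\min(\sigma,\sigma^2)/C$.

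**The correction term.** Let $k$ be the normalized optimal bias for the reward $-\chi_\lambda-\frac\kappa2v$. Its Bellman slack is
$$\zeta=\chi_\lambda+\tfrac\kappa2(v+v_0)-u+k-Pk\ \ge0 .$$
By (7), this reward has the same optimal actions as $r-\lambda c-\frac\kappa2v$. So $\zeta=0$ for the actions of Algorithm 1. By (5), $\|k\|\le Cu$. Hence in any round, under any policy,
$$\mathbb E\chi_\lambda\le\mathbb E\zeta+Cu .\tag{13}$$

Define $A(\tau,x,\mu)=\langle\mu,k\rangle-\frac\kappa2v(\mu)$, with $(\lambda,\kappa)$ evaluated at $(\tau,x)$. Consider the convex set $\{0\le\kappa\le CKd(\lambda)/\sigma^2\}$. There, (10) and (5) show that $u$ and $A$ are $CK$-Lipschitz in $\lambda$ and $C\sigma^2$-Lipschitz in $\kappa$. Lemma 4 then gives
$$|A|\le CK,\qquad|A_x|\le CK^2d/\sigma^2\le C\vartheta d .\tag{14}$$

Increasing $\tau$ by at most 1 changes $\lambda$ by at most $CK^2/\sigma^2$. It changes $\kappa$ by at most $CK^2/\sigma^3$, as one sees by comparing $\kappa$ with a difference quotient of $\lambda$ over distance $\sigma$. So it changes $u$ and $A$ by at most $CK^2/\sigma\le C\vartheta K$.

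With $j$ rounds of the phase left, define
$$M=(\text{reward so far})+j\gamma+\langle\mu,e_I\rangle+G(t_0+j,Z)+A(t_0+j,Z,\mu).$$

**Lemma 5.** *Consider the round in which $t_0+j$ falls from $\tau+1$ to $\tau$. Up to negligible error, the conditional mean increment of $M$ is at most $C\vartheta K$ under every policy, and at least $-C\vartheta K$ under Algorithm 1.*

*Proof.* Evaluate $\lambda,\kappa,u,d$ at $(\tau,Z)$. Let $s\sim\mu$ be the states, $a$ the actions, and $\mu'=P(\cdot\mid s,a)$. The new value of $Z$ is $Z-\xi-w$, where
$$\xi=f_I(s)-\langle\mu,f_I\rangle,\qquad w=w_I(s,a).$$
The variable $\xi$ is a sum of independent centered terms bounded by $C$. By (12), $\mathbb E\xi^2=v(\mu)+v_0\pm CK$.

Put $\tilde G=G(\tau,\cdot)+A(\tau,\cdot,\mu')$. Apart from the change in $Z$, the mean increment of $M$ has three parts:

- The reward, $\gamma$ and $e_I$ terms contribute $\mathbb E[\lambda w-\chi_\lambda]$, by (7).
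- The change of time contributes $u\pm C\vartheta K$.
- Replacing $\mu$ by $\mu'$ in $A$ contributes $\mathbb E[Pk-k-\frac\kappa2v(s,a)]+\frac\kappa2v(\mu)$.

The mean increment is therefore
$$-\mathbb E\zeta+\tfrac\kappa2\mathbb E\xi^2+\mathbb E\big[\tilde G(Z-\xi-w)-\tilde G(Z)+\lambda w\big]\pm C\vartheta K .\tag{15}$$

*Algorithm 1.* Here $\zeta=0$. The prices are fixed before $s$ is revealed, so the arms contribute independently. Since $\mu$ is regular, Lemma 4 gives $\sum_n\mathbb E|w_n|\le CK$. Hence $\mathbb E(\xi+w)^2=\mathbb E\xi^2\pm C(K+K^2)$, and Rosenthal's inequality gives $\mathbb E|\xi+w|^3\le C(\sigma^3+\sigma^2)$. Expand $G$ to second order using Lemma 4, and bound the change in $A$ by (14). The last expectation in (15) equals $-\frac\kappa2\mathbb E\xi^2\pm C\vartheta K$, as required.

*An arbitrary policy.* Now $w$ may be large and correlated with $\xi$. The same expansion without $w$ gives
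$$\mathbb E[\tilde G(Z-\xi)-\tilde G(Z)]=-\tfrac\kappa2\mathbb E\xi^2\pm C\vartheta K .$$
Let $\tilde\lambda=G_x(\tau,Z-\xi)$. By (14), $\tilde G'=G_x\pm C\vartheta d(G_x)$. Both $\lambda\mapsto\lambda+C\vartheta d(\lambda)$ and $\lambda\mapsto\lambda-C\vartheta d(\lambda)$ are nondecreasing, and $G_x$ is nonincreasing in $x$. So for $w$ of either sign and any size,
$$\tilde G(Z-\xi-w)-\tilde G(Z-\xi)\le-\tilde\lambda w+C\vartheta d(\tilde\lambda)|w| .$$

By Bernstein's inequality, $|\xi|\le C(\sigma+1)L$ with probability at least $1-\varepsilon$. On this event, the bound $\kappa\le CKd/\sigma^2$ and Gronwall's inequality give $|\tilde\lambda-\lambda|\le C\vartheta d$. The right side above is then at most
$$-\lambda w+C\vartheta d|w|\le-\lambda w+C\vartheta\chi_\lambda .$$
The complementary event contributes negligibly. By (13), expression (15) is at most $-(1-C\vartheta)\mathbb E\zeta+C\vartheta K\le C\vartheta K$. □

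### A.5 Proof of Proposition 1

For an arbitrary policy and starting point, we define the phases and the tracked base point by the rules of Algorithm 1, starting from $(\lambda^*,\rho^*,\beta^*)$. At a phase boundary with clock $t$ and tracked position $x$, put
$$\Pi=(\text{reward so far})+\langle\mu,e^*\rangle+V(t,x)+V_x(t,x)(z-x).$$

Fix a phase, and let $x_1=x_c+\ell\rho_1$ be its initial tracked position. In a flat phase, let $\Psi$ be the line of slope $\lambda_1$ through $(x_c,V(t,x_c))$, and put $\tilde V(\tau,\cdot)=\Psi+\tau g(\lambda_1)$. This solves (3), with optimal control $y_1$.

Let $V^X$ equal $V(t,\cdot)$ on $X$ and continue along its tangents outside $X$. By Lemma 3, its slopes lie in $[\lambda_--\varepsilon,\lambda_++\varepsilon]$. So in both kinds of phase,
$$|\Psi(x)-V^X(x)|\le3\varepsilon|x-x_c| .\tag{16}$$

**Step 1: staying in $X$.** Start the optimal diffusion for $\tilde V$ within distance 1 of $x_1$. By Lemma 4, its spending rate differs from $\rho_1$ by at most $CK_\tau$. The accumulated difference is at most
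$$C(D\ell+\sigma L\sqrt\ell)\le CR(1/C_1+1/C_2)\le R/4 .$$
This $C$ is independent of $C_1$ and $C_2$, so the last inequality holds once they are large. The noise has variance rate at most $\sigma^2/\delta$. Hence the diffusion ends in $X$ except with probability $\varepsilon$, and has Gaussian tails beyond $X$.

Under Algorithm 1, $z$ also ends in $X$ with probability at least $1-\varepsilon$, provided it starts within 1 of $x_1$:

- In a curved phase, $Z$ starts within $1+D\ell+CD$ of $x_c$. Its increments have mean at most $CK_\tau$ in absolute value, with $C$ as above, and variance at most $C\sigma^2$.
- In a flat phase, $b-\langle\mu,f_{y_1}\rangle$ decreases each round by $\rho_1$ plus a martingale difference. By Lemma 2, its variance is at most $C\sigma^2$.

In both cases, each arm contributes a term bounded by $C$ in each round. By Freedman's (1975) inequality, the total martingale part is at most $C(\sigma\sqrt{\ell L}+L)\le R/4$, except with probability $\varepsilon$. Converting to $z$ changes positions by at most $CD=4CR/t$, which is below $R/16$ for large $C_3$.

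**Step 2: the local and global solutions agree.** We claim that $\tilde V(\ell,x)-V(t+\ell,x)$ is negligible for $|x-x_1|\le1$. One direction follows from (16) and $V^X\ge V(t,\cdot)$. For the other, use the optimal control of $\tilde V$ in the problem that defines $V$. By Step 1 it ends in $X$, where $V^X=V(t,\cdot)$.

Both functions are concave. So, up to negligible error, $\tilde V(\ell,z)$ lies below the tangent of $V(t+\ell,\cdot)$ at $x_1$ whenever $|z|\le$ poly. For $|z-x_1|>1$, this follows by extending the secant of $\tilde V(\ell,\cdot)$ between $x_1$ and $x_1\pm1$. For $|z-x_1|\le1$, the two differ by at most $C$.

**Step 3: one phase.** From here on, $C$ may depend on $C_3$. Put $\eta_0=(\sigma+1)L^3$, so that $\sigma L\sqrt{t_0}\le C\eta_0$.

In a curved phase, Lemma 4 gives
$$|G(\tau+t_0,x)-G(\tau,x)|\le C(Dt_0+\sigma L\sqrt{t_0})\le C\eta_0 .$$
Together with (12) and (14), this shows that
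$$M=(\text{reward so far})+\langle\mu,e^*\rangle+\tilde V(j,z)\pm C\eta_0 .\tag{17}$$
The errors in Lemma 5 sum to at most $C(\sigma+1)L^3\sum_\tau1/\tau\le C\eta_0L$.

In a flat phase, take instead
$$M=(\text{reward so far})+\lambda_1b+\langle\mu,h_{\lambda_1}\rangle+jg(\lambda_1)+\Psi(0).$$
This is a supermartingale under every policy and a martingale under $y_1$. It satisfies (17) by Lemma 2.

At the end of either kind of phase, (16) and (17) give $M=\Pi\pm C\eta_0$. At the start, Step 2 gives $M\le\Pi+C\eta_0$, and also $M\ge\Pi-C\eta_0$ if $|z-x_1|\le1$. By Step 1, Algorithm 1 keeps $z$ within 1 of the tracked position at every boundary, except with negligible probability.

There are at most $CL$ phases, and $\sigma\le C\sqrt N$. Over all phases, $\mathbb E\Pi$ therefore rises by at most $C\eta$ under any policy, and falls by at most $C\eta$ under Algorithm 1.

**Step 4: the remaining rounds.** We first record a bound valid at any boundary, with clock $t$, tracked position $x$ and slope $\hat\lambda=V_x(t,x)$. By Lemma 3, $\hat\lambda$ is within $\varepsilon$ of the price of a base point obtained by moving the tracked one by at most $R_t$. That point's rate is within $C\sigma L/\sqrt t$ of $\rho^*$. Lemma 2 gives
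$$\|h_{\hat\lambda}-e^*+\hat\lambda f^*\|\le C\eta_0 .\tag{18}$$

Now let $t$ be the clock after the last phase, so that $t_*\le t<t_0$. Since $\Gamma_{\hat\lambda}\ge0$, the remaining value of any policy is at most
$$\hat\lambda b+\langle\mu,h_{\hat\lambda}\rangle+tg(\hat\lambda)+U(\hat\lambda).$$
Moreover,
$$tg(\hat\lambda)+U(\hat\lambda)=\max_{x'}[\bar V(t,x')-\hat\lambda x']\le V(t,x)-\hat\lambda x+C\sigma\sqrt t .$$
By (18), the conditional expected total is at most $\Pi+C\eta_0$.

Algorithm 1 follows $y=y_1$ and ends at some $(\mu',b')$. For every $\lambda$ we have $h_\lambda=e_y-\lambda f_y+\mathcal B_y\Gamma_\lambda$. By (5) and the choice of $t_*$,
$$|\langle\mu',\mathcal B_y\Gamma_\lambda\rangle|\le t_*\langle y,\Gamma_\lambda\rangle=t_*\big(g(\lambda)-\langle y,r\rangle+\lambda\rho_1\big).$$
Substituting into (1) gives
$$J(\mu',b')\ge\langle\mu',e_y\rangle+t_*\langle y,r\rangle+\Phi\big(b'-\langle\mu',f_y\rangle-t_*\rho_1\big).$$

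Suppose $|z-x|\le1$. By Lemma 2, the argument of $\Phi$ is $\beta_1\pm C\eta_0$ plus a martingale of variance at most $Ct(\sigma^2+\sigma L/\sqrt t)\le C\eta_0^2$. The expected reward of these rounds is $(t-t_*)\langle y,r\rangle+\langle\mu,e_y\rangle-\mathbb E\langle\mu',e_y\rangle$. The remaining value is therefore at least
$$t\langle y,r\rangle+\Phi(\beta_1)+\langle\mu,e_y\rangle-C\eta_0\ \ge\ \bar V(t,x)+\langle\mu,e^*\rangle-C\eta_0 .$$
Since $\bar V\ge V$, the conditional expected total is at least $\Pi-C\eta_0$.

**Step 5: the cut.** Let $x^*=\beta^*+T\rho^*$ and $\hat\lambda=V_x(T,x^*)$. By (18), the initial value of $\Pi$ from any start $(\tilde\mu,\tilde b)$ is
$$\hat\lambda\tilde b+\langle\tilde\mu,h_{\hat\lambda}\rangle+V(T,x^*)-\hat\lambda x^*\pm C\eta_0 .$$
Let $\psi$ be the cut with price $\hat\lambda$ and intercept $V(T,x^*)-\hat\lambda x^*+C\eta$. The upper bounds of Steps 3 and 4 give the first claim. Their lower bounds give the second. □
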